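\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{Step #1}}:}
\newcommand{\rem}[1]{\smallskip\noindent\underline{Remark #1}:}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Estimation for High-Dimensional Multi-Layer Generalized Linear Model: A Short Proof of the Decoupling Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Zou and Yang used the replica method to derive a decoupling principle for the multi-layer generalized linear model (ML-GLM). It says that an input entry and its minimum mean square error (MMSE) estimate are asymptotically distributed as in a scalar channel with additive white Gaussian noise (AWGN), whose variance solves a system of coupled equations. We give a short rigorous proof. The depth is arbitrary, the prior and the activations need only satisfy integrability conditions, and the estimator receives no side information. If the equations have several solutions, the one of least free energy applies whenever that rule determines the variance, except in networks with an exact sign symmetry, where the trivial solution applies. The proof rests on one martingale lemma. It needs no replicas, no Gaussian integration by parts and no separate concentration estimate for the free energy.
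\end{abstract}

\section{Introduction}

The ML-GLM \cite{manoel} sends a random vector through $L$ layers,
\[
y=f_L\big(H^{(L)}\cdots f_2\big(H^{(2)}f_1(H^{(1)}x_0)\big)\cdots\big),
\]
where the $H^{(\ell)}$ are known Gaussian matrices and the $f_\ell$ are random activations acting entrywise. Zhang, Zou and Yang \cite[Claims 1 and 2]{zzy} found that exact MMSE estimation of an entry of $x_0$ behaves like estimation in a scalar AWGN channel. This extends the principle of Guo and Verd\'u \cite{guoverdu} for the linear model. Their derivation assumes replica symmetry and a continuation in the number of replicas, and they leave a rigorous proof open.

Rigorous work has mostly concerned the free energy and the mean square error. Reeves and Pfister \cite{reeves} treated the linear model. Barbier \emph{et al.} \cite{barbier} treated one nonlinear layer, and Gabri\'e \emph{et al.} \cite{gabrie} two layers, both by adaptive interpolation. The closest work is that of Chen and Xia \cite{chenxia}. They found the free energy at any depth by solving one Hamilton--Jacobi equation per layer, following the approach of Mourrat \cite{mourrat}. Their proof requires a concentration estimate for the free energy, and they assume a bounded prior and bounded activations with $2^\ell$ bounded derivatives in layer $\ell$. Their theorem does not give the law of the estimate. S\'aenz and Sur \cite{saenz} obtained posterior marginals for one smooth layer with a strongly log-concave postulated prior. We know of no earlier proof of the multi-layer decoupling principle.

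Two observations keep the present proof short.
\begin{itemize}
\item Suppose that a small part of each weighting matrix is withheld. The conditional mean of that part is then nearly of rank one. In the first layer, the inner product of its left singular vector with a column of the matrix is, up to a sign, the output of the desired AWGN channel. The orthogonality principle then identifies the MMSE estimate, and no joint moments have to be computed.
\item If the rows of a layer are revealed one at a time, the \emph{random} log-likelihood satisfies, in the limit, a Hamilton--Jacobi equation in one space variable. Its initial value is deterministic by induction, hence so is its solution. Concentration is therefore a consequence of the computation, and no activation is ever differentiated.
\end{itemize}
The induction over layers is that of \cite{chenxia}, and the uniqueness argument for the equation is the classical one used in \cite{mourrat,chenxia}. Adding one measurement and applying a conditional central limit theorem is the method of \cite{reeves}. Other borrowed tools are credited where they appear.

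\section{System Model and Problem Formulation}

The input $x^{(1)}=x_0\in\mathbb R^{N_1}$ has i.i.d.\ entries of law $\mathcal P_X$. For $1\le\ell\le L$,
\[
z^{(\ell)}=H^{(\ell)}x^{(\ell)},\qquad x^{(\ell+1)}_i\sim\mathcal P_\ell(\cdot\,|\,z^{(\ell)}_i)\ \text{ independently over } i,
\]
and $y=x^{(L+1)}$. The $\mathcal P_\ell$ are Markov kernels on $\mathbb R$. The matrices $H^{(\ell)}\in\mathbb R^{N_{\ell+1}\times N_\ell}$ are independent, with i.i.d.\ $\cN(0,1/N_{\ell+1})$ entries. We let $n=N_1\to\infty$ with $N_{\ell+1}/N_\ell\to\alpha_\ell\in(0,\infty)$, and put $\nu_\ell=\lim N_\ell/n$. The exact MMSE estimate is
\[
\langle x_k\rangle=\E\big[x_{0k}\,\big|\,y,H^{(1)},\dots,H^{(L)}\big].
\]

Define scalar variables recursively by
\[
X_1\sim\mathcal P_X,\qquad T_\ell=\E X_\ell^2,\qquad Z_\ell\sim\cN(0,T_\ell/\alpha_\ell),\qquad X_{\ell+1}\sim\mathcal P_\ell(\cdot\,|\,Z_\ell).
\]

\noindent\textbf{Assumption (A).} The powers $T_1,\dots,T_L$ are positive and finite. For some $\sigma>1$, the second moments $\E X_{\ell+1}^2$ $(\ell<L)$ and the mutual information $I(Z_L;X_{L+1})$ are finite when the kernels are fed with $\sigma Z_\ell$ in place of $Z_\ell$.

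\smallskip
From now on $x^{(\ell)}$ and $X_\ell$ are measured in units of $\sqrt{T_\ell}$, and $z^{(\ell)}$ and $Z_\ell$ in units of $\sqrt{T_\ell/\alpha_\ell}$. Then $\E X_\ell^2=1$, $Z_\ell\sim\cN(0,1)$, and
\[
z^{(\ell)}=\kappa_\ell\,G^{(\ell)}u_\ell,\qquad u_\ell=\frac{x^{(\ell)}}{|x^{(\ell)}|},\qquad \kappa_\ell^2=\frac{\alpha_\ell|x^{(\ell)}|^2}{N_{\ell+1}},
\]
where $G^{(\ell)}=\sqrt{N_{\ell+1}}\,H^{(\ell)}$ has standard Gaussian entries. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the operator norm, and $c$ is a constant independent of $n$.

Call layer $\ell$ \emph{odd} if $(-Z_\ell,-X_{\ell+1})$ has the law of $(Z_\ell,X_{\ell+1})$, and \emph{even} if $(-Z_\ell,X_{\ell+1})$ does. The network is \emph{sign-symmetric} if $\mathcal P_X$ is symmetric and, for some $j\le L$, layers $1,\dots,j-1$ are odd and layer $j$ is even.

\section{Asymptotic Analysis for $L$-Layer Case}

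\subsection{Results for Exact MMSE Estimator in ML-GLM}

Each layer has a scalar estimation problem with parameters $p\in[0,1]$ and $r\ge0$. Write $Z_\ell=\beta_1$ for a standard Brownian motion $\beta$, and observe
\[
\beta_p\qquad\text{and}\qquad Y=\sqrt r\,X_{\ell+1}+W,
\]
with independent noise $W\sim\cN(0,1)$. For $\ell=0$ only $Y$ is observed, and there is no $p$. For $\ell=L$ take $Y=X_{L+1}$, and there is no $r$. Set
\[
\Psi_\ell(p,r)=\E\,D\big(\mathcal P_{Y|\beta_p}\,\big\|\,Q_\ell\big),
\]
where $D$ is relative entropy, $Q_\ell=\cN(0,1)$ for $\ell<L$, and $Q_L$ is the output law of $\mathcal P_L$ for the input $\sigma Z_L$. We check in Sec.~\ref{sec:tools} that, for $p<1$,
\begin{equation}\label{eq:scalar}
2\partial_r\Psi_\ell=\E\langle X_{\ell+1}\rangle^2,\qquad
2\partial_p\Psi_\ell=\frac{\E\langle Z_\ell\rangle^2-p}{(1-p)^2},
\end{equation}
where the brackets are posterior means in the scalar problem. The coupled equations are
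\begin{equation}\label{eq:fp}
p_\ell=2\partial_r\Psi_{\ell-1}(p_{\ell-1},r_\ell),\qquad
r_\ell=2\alpha_\ell\,\partial_p\Psi_\ell(p_\ell,r_{\ell+1}),\qquad 1\le\ell\le L.
\end{equation}
They become Algorithm~1 of \cite{zzy} on setting\footnote{Some layer indices in that algorithm are shifted relative to the two-layer equations of \cite{zzy}. We follow the two-layer equations, and read $\sigma_X^2$ as the second moment of the prior.}
\[
d^{(\ell)}=T_\ell p_\ell,\qquad 2\tilde d^{(\ell)}=r_\ell/T_\ell,\qquad q^{(\ell)}=(T_\ell/\alpha_\ell)\,\E\langle Z_\ell\rangle^2 .
\]
To include perfect recovery, we allow solutions in $[0,1]^L\times[0,\infty]^L$. If a right-hand side has an argument $p=1$ or $r=\infty$, the equation means that the left-hand side is one of its limit points there.

For vectors $p$ and $r$, define the potential of \cite{manoel} and its reduced form by
\begin{equation}\label{eq:Phi}
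\Phi(p,r)=\sum_{\ell=0}^L\nu_{\ell+1}\Psi_\ell(p_\ell,r_{\ell+1})-\frac12\sum_{\ell=1}^L\nu_\ell p_\ell r_\ell,\qquad
\phi(p)=\inf_{r\in[0,\infty)^L}\Phi(p,r).
\end{equation}
Equations \eqref{eq:fp} say that $\nabla\Phi=0$. The \emph{free energy} of a solution is $-\phi(p)$. Away from the boundary cases it equals $-\Phi(p,r)$, because $\Phi$ is convex in $r$. A solution of least free energy is called \emph{dominant}.

\begin{theorem}[Joint distribution: $L$-layer]\label{thm}
Assume (A). Then \eqref{eq:fp} has a dominant solution. Define $r^*\in[0,\infty]$ as follows.
\begin{enumerate}
\item If the network is not sign-symmetric, suppose that all dominant solutions have the same $r_1$, and let $r^*$ be that value.
\item If the network is sign-symmetric, let $r^*=0$. In this case \eqref{eq:fp} has a solution with $r_1=0$.
\end{enumerate}
Then, for every $k$,
\begin{equation}\label{eq:main}
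(x_{0k},\langle x_k\rangle)\ \longrightarrow\ \big(X_1,\ \E[X_1\,|\,\sqrt{r^*}X_1+W]\big)
\end{equation}
in distribution, where the last estimate is $X_1$ if $r^*=\infty$.
\end{theorem}

\rem{1} In the original units the noise variance is $\eta=T_1/r^*=1/(2\tilde d^{(1)})$. Thus \eqref{eq:main} is Claim~2 of \cite{zzy}, and $L=2$ gives Claim~1. If $\E|X_1|^m<\infty$ with $m\geq1$, then $|\langle x_k\rangle|^m$ is uniformly integrable by Jensen's inequality. So the joint moments of order at most $m$ converge, and the average MSE always converges.

\rem{2} Assumption (A) asks only slightly more than that $\Phi$ be finite. Hidden activations may be deterministic, discontinuous or of polynomial growth. The last layer may be any channel with finitely many outputs, or any activation of polynomial growth followed by AWGN. A last layer of infinite mutual information, such as $y=z$, is excluded.

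\rem{3} Selection by least free energy is the rule in \cite[Remark 3]{zzy}. The hypothesis in case 1 says only that this rule determines $\eta$. For a nonconstant input, with the normalized kernels and $\alpha_2,\dots,\alpha_L$ fixed, it holds for all but countably many $\alpha_1$. Indeed, $\max\phi/\alpha_1$ is convex in $1/\alpha_1$. Dominant solutions maximize $\phi$ (Step 1 of Sec.~\ref{sec:channel}), so each supplies the subgradient $\Psi_0(r_1)-r_1\Psi_0'(r_1)$, read as a limit if $r_1=\infty$. This is strictly decreasing in $r_1$, because the scalar MMSE is \cite{gwsv}.

\rem{4} Case 2 must be separated. In phase retrieval with a symmetric prior, for example, the posterior mean is zero however many measurements are taken.

\smallskip
The proof has three parts. The first introduces the tools and states a formula for the free energy. The second deduces Theorem~\ref{thm} from that formula, and the third proves the formula.

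\subsection{Martingale Analysis--Part 1: Introducing the Observation Processes}\label{sec:tools}

Let $B_s=\int_0^sb_{s'}\dd s'+W_s$, $0\le s\le s_0$, take values in a Euclidean space. Here $W$ is a standard Brownian motion and $b$ is a continuous square-integrable martingale, both for a filtration $(\cG_s)$. Let $\cF_s$ be generated by some $\cF_0\subset\cG_0$ and by $B$ up to time $s$. Put
\[
M_s=\E[b_s|\cF_s],\qquad C_s=\Cov(b_s|\cF_s).
\]
By the tower property, $M$ is a martingale. Let $\Lambda_s$ be the log-density of the observed path given $\cF_0$, relative to Wiener measure. The classical innovation and likelihood-ratio formulas \cite[Ch.~7]{liptser} state that $\widetilde W=B-\int M\,\dd s$ is an $(\cF_s)$-Brownian motion and that
\begin{equation}\label{eq:lr}
\Lambda_s=\frac12\int_0^s|M_{s'}|^2\dd s'+\int_0^sM_{s'}\cdot\dd\widetilde W_{s'} .
\end{equation}
This is a pathwise form of the relation between information and MMSE; see \cite{venkat}. We use it in two settings.
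\begin{itemize}
\item[(E1)] The Gaussian channel $B_s=sx+W_s$, where $b_s=x$.
\item[(E2)] A matrix Brownian motion $(G_s)_{s\le1}$, independent of a unit vector $u$. Here $\cG_0$ is generated by $u$, $G_1u$, and variables that are conditionally independent of $G$ given these two. Then $G_su$ is a Brownian bridge, so $b_s=(G_1-G_s)uu^T/(1-s)$ for $s\le s_0<1$. The variable $(1-s)|b_s|^2$ is chi-square, with one degree of freedom per row. In this setting $M$ is F\"ollmer's drift \cite{follmer}.
\end{itemize}
Part (a) of the next lemma is a version of the known fact that a weak Gaussian observation decorrelates a posterior \cite{elalaoui}.

\begin{lemma}[Gaussian observations]\label{lem:mart}
(a) For $\delta>0$ with $s+\delta\le s_0$, and an absolute constant $c$,
\[
\E\|C_s\|\le c\big(\delta^{-1}+\E|b_{s+\delta}-b_s|^2+\E|M_{s+\delta}-M_s|^2\big).
\]
(b) Consider a sequence of such models with $\E|b_s|^4\le cn^2$ and $\E|b_{s'}-b_s|^2\le cn|s'-s|$. Suppose that $\Lambda_s/n\to h(s)$ in probability for every $s$, with $h$ deterministic. Then $h$ is convex and $\limsup\E|M_0|^2/n\le2h'(0+)$. At every interior point where $h$ is differentiable,
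\[
|M_s|^2/n\to2h'(s)\ \text{ in }L^1,\qquad \E\|C_s\|=o(n).
\]
\end{lemma}

\begin{IEEEproof}
(a) Let $e$ be an $\cF_s$-measurable top unit eigenvector of $C_s$, so that $\E\|C_s\|=\E(e\cdot(b_s-M_s))^2$. Estimate $e\cdot b_{s+\delta}$ by $e\cdot(B_{s+\delta}-B_s)/\delta$. The mean square error is at most $2\delta^{-1}+2\E|b_{s+\delta}-b_s|^2$, and the estimate $e\cdot M_{s+\delta}$ does at least as well. Now replace $b_{s+\delta}$ and $M_{s+\delta}$ by $b_s$ and $M_s$, using the triangle inequality.

(b) The stochastic integral in \eqref{eq:lr} has variance $O(n)$. Hence $n^{-1}\int_0^s|M|^2\to2h(s)$ in probability, and in $L^1$ by the moment bound. The functions $e_n(s)=\E|M_s|^2/n$ are nondecreasing. So $h$ is convex, and the limit points of $e_n(s)$ lie between the one-sided derivatives of $2h$.

At a point of differentiability, it follows that
\[
\E|M_{s+\delta}-M_s|^2/n=e_n(s+\delta)-e_n(s)\to0
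\]
as $n\to\infty$ and then $\delta\to0$. With (a), this gives $\E\|C_s\|=o(n)$. By Cauchy--Schwarz, it also shows that $|M_s|^2/n$ is close in $L^1$ to its average over $[s,s+\delta]$. That average converges to $2(h(s+\delta)-h(s))/\delta$.
\end{IEEEproof}

We also use two elementary facts about pairs of laws whose total variation distance tends to zero. Their log-densities differ by $o_P(1)$. The MMSEs of a uniformly square-integrable scalar under the two laws differ by $o(1)$, as one sees by truncating the scalar and its estimates.

\smallskip\noindent\emph{1) The scalar functions:}
Taking expectations in \eqref{eq:lr}, for (E1) and (E2) in dimension one, gives \eqref{eq:scalar} in integrated form. The right-hand sides of \eqref{eq:scalar} are continuous on $[0,1)\times[0,\infty)$ by the second fact above, so $\Psi_\ell$ is $C^1$ there. They are second moments of martingales, so $\Psi_\ell$ is nondecreasing and convex in each variable. They also give $2\partial_r\Psi_\ell\le1$ and $2\partial_p\Psi_\ell\le1/(1-p)$. Finally, the density of $Y$ given $\beta_p$ is a martingale in $p$ whose terminal value is in $L\log L$ by (A). Hence $\Psi_\ell$ is continuous up to $p=1$.

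\smallskip\noindent\emph{2) The clipped network:}
For $\kappa$ near $1$, the $\cN(0,\kappa^2)$ density is at most a constant times the $\cN(0,\sigma^2)$ density. So (A) and the weak law of large numbers give $|x^{(\ell)}|^2/N_\ell\to1$ in probability, successively for $\ell=1,\dots,L$.

Let $\varepsilon_n\to0$ slowly. Whenever this ratio differs from $1$ by more than $\varepsilon_n$, replace $x^{(\ell)}$ by a vector of independent uniform signs before passing it on. This changes the joint law by $o(1)$ in total variation. Unless stated otherwise we work in this clipped network, where $|x^{(\ell)}|^2/N_\ell$ and $\kappa_\ell$ tend to $1$ uniformly. The moment conditions of Lemma~\ref{lem:mart}(b) then hold in both (E1) and (E2).

\smallskip\noindent\emph{3) The observed data:}
Write $G^{(\ell)}=G^{(\ell)}_1$ for a matrix Brownian motion, obtained by adding an independent bridge. Let $B^{(\ell)}_s=sx^{(\ell)}+W^{(\ell)}_s$, with independent noises. For $\theta=(t,\lambda)\in[0,1]^L\times[0,\infty)^L$, let $\cF_\theta$ be generated by
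\[
y,\qquad (G^{(\ell)}_s)_{s\le t_\ell},\qquad (B^{(\ell)}_s)_{s\le\lambda_\ell},\qquad 1\le\ell\le L .
\]
The network itself does not depend on $\theta$. The original estimation problem is $\theta_0=(\mathbf 1,0)$.

Let $\Lambda_\theta$ be the log-density of these data relative to independent Brownian motions and i.i.d.\ $Q_L$ outputs. Define $\Phi_\theta$ and $\phi_\theta$ by \eqref{eq:Phi}, with $\Psi_\ell(t_\ell p_\ell,r_{\ell+1}+\lambda_{\ell+1})$ in place of $\Psi_\ell(p_\ell,r_{\ell+1})$. Put
\[
f(\theta)=\max_{p\in[0,1]^L}\phi_\theta(p).
\]
The maximum exists because $\phi_\theta(p)$, an infimum of continuous functions, is upper semicontinuous in $(\theta,p)$. When all $t_\ell<1$, call $(p,r)$ an \emph{optimal pair} if $\nabla\Phi_\theta(p,r)=0$ and $\Phi_\theta(p,r)=f(\theta)$. Such a pair has $\phi_\theta(p)=f(\theta)$ and $r_\ell\le\alpha_\ell/(1-t_\ell)$.

\begin{lemma}[Free energy]\label{lem:free}
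The function $f$ is continuous, and $\Lambda_\theta/n\to f(\theta)$ in probability for every $\theta$. If all $t_\ell<1$, an optimal pair exists, and every optimal pair satisfies
\begin{equation}\label{eq:env}
2\partial_{\lambda_\ell}f=\nu_\ell p_\ell,\qquad 2\partial_{t_\ell}f=\nu_\ell p_\ell r_\ell/t_\ell
\end{equation}
whenever the two-sided derivative in question exists.
\end{lemma}

\subsection{Martingale Analysis--Part 2: Extracting the Scalar Channel}\label{sec:channel}

We now prove Theorem~\ref{thm} from Lemma~\ref{lem:free}. By exchangeability, take $k=1$.

\step{1} \emph{A lower bound on the MSE.}
Let $\theta\to\theta_0$ with all $t_\ell<1$. Every limit point $(p,r)$ of optimal pairs solves \eqref{eq:fp}. By upper semicontinuity and the continuity of $f$, it satisfies $\phi(p)\ge f(\theta_0)=\max\phi$. So dominant solutions exist, they maximize $\phi$, and they include all these limit points.

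Suppose that the network is sign-symmetric, with even layer $j$. Changing the signs of $x^{(\ell)}$ and $z^{(\ell)}$ for $\ell\le j$ preserves the clipped joint law and does not change the data. So the clipped posterior mean is zero, and $\E\langle x_1\rangle^2\to0$ in the original network. The values $p_\ell=r_\ell=0$ satisfy \eqref{eq:fp} for $\ell\le j$. The remaining equations are those of layers $j+1,\dots,L$ with input law that of $X_{j+1}$, and they have a solution by the previous paragraph. This proves case 2.

Now assume case 1, and put $p^*=2\Psi_0'(r^*)$, with $p^*=1$ if $r^*=\infty$. Optimal pairs satisfy
\begin{equation}\label{eq:lim}
(p_1,r_1)\to(p^*,r^*)\qquad\text{as }\theta\to\theta_0 .
\end{equation}
By Lemma~\ref{lem:mart}(b), $f$ is convex in each coordinate. Integrate \eqref{eq:env} over a short interval of $\lambda_1$, use \eqref{eq:lim}, and let $t\to\mathbf 1$. This shows that the right derivative of $f$ in $\lambda_1$ at $\theta_0$ is $p^*/2$. Lemma~\ref{lem:mart}(b) and exchangeability now give
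\begin{equation}\label{eq:converse}
\liminf\E(x_{01}-\langle x_1\rangle)^2\ge1-p^* .
\end{equation}
The bound passes to the original network. If $r^*=0$, it forces $\langle x_1\rangle\to\E X_1$ in $L^2$, and we are done. So assume $r^*>0$.

\step{2} \emph{The withheld weights have a conditional mean of rank one.}
By separate convexity and Fubini's theorem, almost every $t\in(0,1)^L$ has the following property. The $t$-derivatives of $f$ exist at $(t,0)$, and all its partial derivatives exist at $(t,\lambda^j)$ for some sequence $\lambda^j\to0$ with positive entries. Fix such a $t$ near $\mathbf 1$.

Along a subsequence, optimal pairs at $(t,\lambda^j)$ converge to an optimal pair $(p,r)$ at $(t,0)$. By \eqref{eq:lim}, $r_1>0$. Since $\Psi_\ell(\cdot,0)=0$, the equality $r_{\ell+1}=0$ would imply $r_\ell=0$. So all $r_\ell$ are positive. All $p_\ell$ are then positive too, because $X_\ell$ is correlated with $\sqrt{r_\ell}X_\ell+W$.

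Define the withheld matrices and their outputs by
\[
R_\ell=\frac{G^{(\ell)}_1-G^{(\ell)}_{t_\ell}}{\sqrt{1-t_\ell}},\qquad w_\ell=R_\ell u_\ell .
\]
Let $\cH$ be generated by all the signals $x^{(\ell)},z^{(\ell)},y$, all the $B^{(\ell)}$, and the paths $G^{(\ell)}$ up to times $t_\ell$. Each $w_\ell$ is $\cH$-measurable.

We set aside the first column of $G^{(1)}$ for use in Step 4. A superscript ``$-$'' means that this column is omitted. Let $\sqrt{t_1}\,g$ be its value at time $t_1$, and let $\mu=x_{01}/|x_0|$. Given $x_0$, the field $\cH^-$ depends on the column only through
\begin{equation}\label{eq:column}
\tilde w=\sqrt{t_1}\,\mu\,g+\sqrt{1-t_1}\,w_1 ,
\end{equation}
where $g$ and $w_1$ are independent standard Gaussian vectors. Since $\E\mu^2=1/n$,
\[
\E(\Lambda_\theta-\Lambda^-_\theta)\le I(g;\cH^-)=\frac{N_2}{2}\,\E\log\Big(1+\frac{t_1\mu^2}{1-t_1}\Big)=O(1).
\]
The negative part of a log-likelihood ratio has mean at most $1$. Hence $\Lambda^-_\theta/n\to f(\theta)$ for every $\theta$ with $t_1<1$, and Lemma~\ref{lem:mart}(b) applies to the data $\cF_\theta^-$.

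Fix a layer, drop its index from $t_\ell,p_\ell,r_\ell,u_\ell,w_\ell$, and write $N=N_\ell$. The drift in (E2) is $b=wu^T/\sqrt{1-t}$. In layer $1$ its first column is replaced by zero, which is a change of norm $O_P(1)$. Let $M$ be its conditional mean given the data $\cF^-$ at $\lambda=0$. Lemma~\ref{lem:mart}(b) and \eqref{eq:env} give
\begin{equation}\label{eq:M}
|M|^2/N\to pr/t\ \text{ in }L^1,\qquad v^T(b-M)a=o_P(\sqrt n)
\end{equation}
for any unit vectors $v,a$ determined by these data.

Let a bar denote conditional expectation given the data $\cF^-$ at $\lambda^j$. Apply the same lemma there, in both settings (E1) and (E2), and let $j=j(n)\to\infty$ slowly. We obtain
\[
|\bar u|^2\to p\ \text{ in }L^1,\qquad \E\|\Cov(u)\|\to0,\qquad \E|\bar b-M|^2=\E|\bar b|^2-\E|M|^2=o(n),
\]
with covariances conditional on the same data. By Cauchy--Schwarz,
\[
|\Cov(w,u)|^2\le\|\Cov(u)\|\;\overline{|w|^2}=o_P(n).
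\]
Therefore $\sqrt{1-t}\,M=\bar w\bar u^T+o_P(\sqrt n)$ in Frobenius norm.

Let $v$ and $a$ be top left and right singular vectors of $M$. Since $pr>0$, the rank-one approximation gives $v^TMa=\sqrt{Npr/t}+o_P(\sqrt n)$ and $|a\cdot\bar u|\to\sqrt p$ in probability. Also $a\cdot(u-\bar u)=o_P(1)$. Put $\epsilon=\operatorname{sign}(a\cdot u)$. Using \eqref{eq:M} and restoring the index, we conclude that
\begin{equation}\label{eq:overlaps}
\epsilon_\ell\,a_\ell\cdot u_\ell\to\sqrt{p_\ell},\qquad
\epsilon_\ell\,\frac{v_\ell\cdot w_\ell}{\sqrt{N_\ell}}\to c_\ell:=\sqrt{\frac{(1-t_\ell)r_\ell}{t_\ell}}
\end{equation}
in probability.

\step{3} \emph{The full data determine the sign $\epsilon_1$.}
In each layer we may write $R=wu^T+\tilde R(I-uu^T)$, where the $\tilde R$ are standard Gaussian matrices independent of $\cH$ and of one another. Given $\cH$, the vector $\tilde R^Tv$ is independent of $(I-vv^T)\tilde R$. So \eqref{eq:overlaps} gives, up to errors of norm $o_P(\sqrt n)$,
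\[
R_\ell a_\ell=\epsilon_\ell\big(\sqrt{p_\ell}\,w_\ell+\sqrt{1-p_\ell}\,\xi_\ell\big),\qquad
R_\ell^Tv_\ell=\epsilon_\ell\big(c_\ell\,x^{(\ell)}+\xi'_\ell\big),
\]
where the $\xi_\ell,\xi'_\ell$ are standard Gaussian vectors independent of $\cH$ and of one another.

Given $x^{(\ell)}$, the pairs $(w_{\ell,i},x_i^{(\ell+1)})$ are i.i.d.\ before clipping, and their law converges in total variation. By the law of large numbers, the empirical law of the pairs $\big((R_\ell a_\ell)_i,(R_{\ell+1}^Tv_{\ell+1})_i\big)$ therefore approaches the law of
\begin{equation}\label{eq:laws}
\Big(\epsilon_\ell\big(\rho_\ell Z_\ell+\sqrt{1-\rho_\ell^2}\,\xi\big),\ \ \epsilon_{\ell+1}\big(c_{\ell+1}X_{\ell+1}+\xi'\big)\Big),\qquad \rho_\ell=\sqrt{p_\ell(1-t_\ell)} .
\end{equation}
Here the signs are held fixed, and $\xi,\xi'$ are independent standard Gaussian scalars. For $\ell=0$ keep only the second coordinate. For $\ell=L$ use $y_i$ and $X_{L+1}$ as the second coordinates, and put $\epsilon_{L+1}=1$.

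Since $\rho_\ell,c_\ell>0$ and Gaussian characteristic functions do not vanish, \eqref{eq:laws} determines the law of $(\epsilon_\ell Z_\ell,\epsilon_{\ell+1}X_{\ell+1})$. Suppose that two sign patterns with different first signs gave the same $L+1$ laws. Let $j+1$ be the first index at which the patterns agree. Then $\mathcal P_X$ would be symmetric, layers $1,\dots,j-1$ odd, and layer $j$ even. Case 1 excludes this.

Now choose the pattern $\hat\epsilon$ whose laws are closest to the empirical ones, in a metric for weak convergence. There are finitely many patterns, so $\mathbb P(\hat\epsilon_1=\epsilon_1)\to1$.

\step{4} \emph{The AWGN channel.}
Put $\tau=1-t_1+t_1\mu^2$. By \eqref{eq:column}, given $\cH^-$,
\[
g\sim\cN\Big(\frac{\sqrt{t_1}\,\mu}{\tau}\,\tilde w,\ \frac{1-t_1}{\tau}\,I\Big).
\]
The quantities $x_{01}$, $v_1$ and $\epsilon_1$ are $\cH^-$-measurable, and $v_1\cdot\tilde w=\sqrt{1-t_1}\,v_1\cdot w_1+O_P(1)$. By \eqref{eq:overlaps}, $\epsilon_1v_1\cdot g$ is thus conditionally Gaussian, with mean $\sqrt{r_1}\,x_{01}+o_P(1)$ and variance $1+o_P(1)$. So $Y_n=\hat\epsilon_1\,v_1\cdot g$ satisfies
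\begin{equation}\label{eq:awgn}
(x_{01},Y_n)\to(X_1,Y)\ \text{ in distribution},\qquad Y=\sqrt{r_1}X_1+W .
\end{equation}

The statistic $Y_n$ is a function of $y$, the weights and independent bridges. Hence \eqref{eq:awgn}, like \eqref{eq:converse}, holds in the original network, to which we return for the rest of this step. Choose a bounded continuous $\chi$ with $\E(\chi(Y)-\E[X_1|Y])^2\le\varepsilon$. The orthogonality principle gives
\[
\E(\langle x_1\rangle-\chi(Y_n))^2=\E(x_{01}-\chi(Y_n))^2-\E(x_{01}-\langle x_1\rangle)^2\le\varepsilon+p^*-p_1+o(1).
\]
By \eqref{eq:awgn}, $(x_{01},\chi(Y_n))\to(X_1,\chi(Y))$ in distribution. If the scalar channels are coupled as in (E1), their estimates at $r_1$ and $r^*$ are at squared $L^2$ distance $|p_1-p^*|$. Let $\varepsilon\to0$ and $t\to\mathbf 1$. By \eqref{eq:lim}, this proves \eqref{eq:main}. \hfill$\blacksquare$

\subsection{Martingale Analysis--Part 3: Computing the Free Energy}

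It remains to prove Lemma~\ref{lem:free}. Let $\Lambda^{(\ell)}(r)$ be the log-density of the paths $G^{(j)},B^{(j)}$ in $\cF_\theta$ with $j<\ell$, together with $B^{(\ell)}$ up to time $\lambda_\ell+r$. Put $\Lambda^{(L+1)}=\Lambda_\theta$. We show by induction that $\Lambda^{(\ell)}(r)/n\to f_\ell(r)$ in probability, where $f_1(r)=\Psi_0(r+\lambda_1)$ and
\begin{equation}\label{eq:rec}
f_{\ell+1}(\tilde r)=\max_{p\in[0,1]}\ \inf_{r\ge0}\Big\{f_\ell(r)+\nu_{\ell+1}\Psi_\ell(t_\ell p,\tilde r+\lambda_{\ell+1})-\frac{\nu_\ell}{2}\,pr\Big\}.
\end{equation}
The case $\ell=1$ is the law of large numbers.

For the inductive step, fix $\ell$ and $\tilde r$, drop the layer index, and put
\[
N=N_\ell,\qquad \psi=f_\ell/\nu_\ell,\qquad \mathsf H(p)=\alpha_\ell\Psi_\ell(t_\ell p,\tilde r+\lambda_{\ell+1}).
\]
By \eqref{eq:lr} and Lemma~\ref{lem:mart}(b), $\psi$ is convex with slopes in $[0,1/2]$.

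If $\ell<L$, let $y_i$ now denote the output of the Gaussian channel of signal-to-noise ratio $\tilde r+\lambda_{\ell+1}$ applied to the unclipped $x_i^{(\ell+1)}$. Using these outputs in place of $B^{(\ell+1)}$ changes the log-density by $o_P(1)$. For every $\ell$, the $y_i$ are then outputs of a memoryless channel with a density $K(y|z)$ relative to $Q=Q_\ell$. By (A), $K\log^+K$ is integrable under $Q\otimes\cN(0,\sigma^2)$.

Let $\cF_{m,r}$ consist of the data of $\Lambda^{(\ell)}(r)$, the first $m$ rows of $G$ up to time $t$, and $y_1,\dots,y_m$. Let $\Lambda(m,r)$ be their log-density, and put
\[
\bar u_{m,r}=\E[u|\cF_{m,r}],\qquad C_{m,r}=\Cov(u|\cF_{m,r}).
\]
We need the limit of $\Lambda(N_{\ell+1},0)/N$.

Call a quantity \emph{negligible} if it tends to zero in $L^1(\mathbb P\otimes e^{-r}\dd r)$, uniformly in $m\le N_{\ell+1}$. Apply Lemma~\ref{lem:mart}(a) with $b=x$ and integrate in $r$. The increments $\E|M_{r+\delta}|^2-\E|M_r|^2$ telescope, so the result is $O(\delta^{-1}+\delta N)$. Take $\delta=N^{-1/2}$ and divide by $N$. This shows that $\|C_{m,r}\|$ is negligible.

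\step{1} \emph{Adding one row.}
Let $g\sim\cN(0,tI)$ be row $m+1$ at time $t$. It is independent of $x$ and $\cF_{m,r}$. We have $\Lambda(m+1,r)-\Lambda(m,r)=\log\bar K(y_{m+1})$, where
\[
\bar K(y)=\E\big[K(y|z_{m+1})\,\big|\,\cF_{m,r},g\big].
\]
Write $\bar u=\bar u_{m,r}$, and compare $\bar K$ with
\[
\tilde K(y)=\E_\xi\,K\big(y\,\big|\,g\cdot\bar u+\sqrt{1-t|\bar u|^2}\,\xi\big),\qquad \xi\sim\cN(0,1).
\]
We claim that $\int|\bar K-\tilde K|\,\dd Q$ is negligible. The maps $K\mapsto\bar K$ and $K\mapsto\tilde K$ are linear and uniformly bounded from $L^1(Q\otimes\cN(0,\sigma^2))$ to $L^1(Q\otimes\mathbb P)$. So it suffices to treat the functions $\mathbf 1_A(y)e^{i\omega z}$, whose span is dense. For these we may take $\kappa=1$ at a cost $o(1)$.

We use the second-moment argument of Diaconis and Freedman \cite{df}. For $|v|\le1$ put
\[
e(v)=\exp\big(i\omega\,g\cdot v-\omega^2(1-t|v|^2)/2\big).
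\]
The two maps send $e^{i\omega z}$ to $\E_ue(u)$ and $e(\bar u)$, where $\E_u$ averages over the posterior given $\cF_{m,r}$. Moreover $\E_g\,e(v)\overline{e(v')}=k(v\cdot v')$, where $k(q)=e^{-\omega^2(1-tq)}$. For independent posterior samples $u,u'$, it follows that
\[
\E_g|\E_ue(u)-e(\bar u)|^2=\E_{u,u'}\big[k(u\cdot u')-2k(u\cdot\bar u)+k(|\bar u|^2)\big]\le2\omega^2\|C_{m,r}\|^{1/2}.
\]
The inequality holds because $u\cdot(u'-\bar u)$ and $\bar u\cdot(u-\bar u)$ have second moments at most $\|C_{m,r}\|$. This proves the claim.

By Jensen's inequality and (A), $\bar K\log\bar K$ and $\tilde K\log\tilde K$ are uniformly integrable under $Q\otimes\mathbb P$. So the difference of their $Q$-integrals is negligible too. Given $\cF_{m,r}$, the first integral has the same mean as the increment $\log\bar K(y_{m+1})$. The second has mean $\mathsf H(|\bar u|^2)/\alpha_\ell$, since $g\cdot\bar u\sim\cN(0,t|\bar u|^2)$.

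The increments are themselves uniformly integrable. For their positive parts this follows from the uniform integrability of $\bar K\log\bar K$. For their negative parts, $\mathbb P(\log\bar K(y_{m+1})<-h)\le e^{-h}$. The weak law for uniformly integrable martingale differences now shows that
\begin{equation}\label{eq:rows}
\frac{\Lambda(m,r)-\Lambda(0,r)}{N}-\frac1{N_{\ell+1}}\sum_{i<m}\mathsf H(|\bar u_{i,r}|^2)\quad\text{is negligible.}
\end{equation}

\step{2} \emph{The limiting equation.}
For $s\in[0,1]$ and $m=\lfloor sN_{\ell+1}\rfloor$, define the random functions
\[
P_N(s,r)=\inf_{r'\ge r}|\bar u_{m,r'}|^2,\qquad F_N(s,r)=\frac{\Lambda(m,0)}N+\frac12\int_0^rP_N(s,r')\,\dd r' .
\]
Then $F_N$ is convex in $r$, with slopes in $[0,1/2]$. We have
\[
|\bar u_{m,r'}|^2\ge|\bar u_{m,r}|^2+2\,\bar u_{m,r}\cdot(\bar u_{m,r'}-\bar u_{m,r}).
\]
The last inner product is a martingale in $r'\ge r$ with second moment at most $\E\|C_{m,r}\|$. By Doob's inequality, $|\bar u_{m,r}|^2-P_N(s,r)$ is negligible. By \eqref{eq:lr}, so is $F_N(s,r)-\Lambda(m,r)/N$. Together with \eqref{eq:rows} and the induction hypothesis, this gives
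\begin{equation}\label{eq:approx}
F_N(s,r)-\psi(r)-\int_0^s\mathsf H(P_N(s',r))\,\dd s'\to0
\end{equation}
in measure under $\mathbb P\otimes e^{-r}\dd r$, for each $s$.

Place all system sizes on one probability space. Every subsequence has a further subsequence along which, almost surely, \eqref{eq:approx} holds for almost every $r$, both at $s=1$ and at almost every $s$. Fix such an outcome, and call these values of $s$ good. Since $\mathsf H$ is bounded and $F_N$ is Lipschitz in $r$,
\[
\limsup|F_N(s,r)-F_N(s',r)|\le c|s-s'|\qquad\text{for good }s,s'\text{ and all }r .
\]
A diagonal argument extracts, from any subsequence, one along which $F_N(s,\cdot)\to F(s,\cdot)$ for all good $s$. The limit extends to a Lipschitz function on $[0,1]\times[0,\infty)$ that is convex in $r$. Convexity gives $P_N\to2\partial_rF$ almost everywhere. So \eqref{eq:approx} yields
\begin{equation}\label{eq:hj}
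\partial_sF=\mathsf H(2\partial_rF)\ \text{ a.e.},\qquad F(0,\cdot)=\psi .
\end{equation}

\step{3} \emph{Solving the equation.}
Let $\psi^*(p)=\sup_{r\ge0}\{pr/2-\psi(r)\}$, and consider Hopf's function
\[
U(s,r)=\max_{p\in[0,1]}\{s\,\mathsf H(p)+pr/2-\psi^*(p)\}.
\]
It is Lipschitz and convex, and $U(0,\cdot)=\psi$. Where it is differentiable, its gradient is $(\mathsf H(p),p/2)$ for a maximizing $p$. So it also satisfies \eqref{eq:hj}.

To see that $F=U$, choose $\delta>0$ so that $\mathsf H_\delta(p)=\mathsf H((1-\delta)p)$ is within $\varepsilon$ of $\mathsf H$. Using right derivatives in $r$, put
\[
\gamma=2\int_0^1\mathsf H_\delta'\big(2h\,\partial_rF+2(1-h)\,\partial_rU\big)\dd h,\qquad \Delta=(|F-U|-2\varepsilon s)_+ .
\]
Then $0\le\gamma\le c$, the function $\gamma$ is nondecreasing in $r$, and $\partial_s\Delta\le\gamma\,\partial_r\Delta$ almost everywhere. For $r_0>c$, integration by parts gives, for almost every $s$,
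\[
\frac{\dd}{\dd s}\int_0^{r_0-cs}\Delta\,\dd r\le\big[\gamma\Delta\big]_0^{r_0-cs}-\int_0^{r_0-cs}\Delta\,\dd_r\gamma-c\,\Delta(s,r_0-cs)\le0 .
\]
Since $\Delta(0,\cdot)=0$, we get $\Delta=0$. Letting $\varepsilon\to0$ gives $F=U$.

All subsequential limits thus agree, and $\Lambda(N_{\ell+1},0)/N=F_N(1,0)\to U(1,0)$ in probability. This is \eqref{eq:rec}.

\step{4} \emph{Combining the layers.}
Let $J(p,r)=\psi(r)+\mathsf H(p)-pr/2$, for any convex $\psi$ with slopes in $[0,1/2]$. Toland's duality \cite{toland} reads
\begin{equation}\label{eq:dual}
\max_p\inf_rJ=\sup_r\min_pJ .
\end{equation}
Here is the proof. Given $r$, the choice $p=2\psi'(r+)$ gives $\inf J(p,\cdot)=J(p,r)\ge\min J(\cdot,r)$. Given $p<1$, the choice $r=2\mathsf H'(p)$ gives $\min J(\cdot,r)=J(p,r)\ge\inf J(p,\cdot)$. The value $p=1$ is covered in the limit, since $\mathsf H$ is continuous and $\inf J(p,\cdot)-\mathsf H(p)$ is nonincreasing.

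If $f_\ell$ is continuous in $(\theta,r)$, the left side of \eqref{eq:dual} shows that $f_{\ell+1}$ is upper semicontinuous. The right side shows that it is lower semicontinuous. So every $f_\ell$ is continuous.

The right side also shows that \eqref{eq:rec} commutes with suprema over families of such functions $\psi$. Inductively, $f_\ell(r)$ is a maximum over $p_1,\dots,p_{\ell-1}$ of functions of the form
\[
\text{const}+\nu_\ell\Psi_{\ell-1}(t_{\ell-1}p_{\ell-1},r+\lambda_\ell).
\]
We may therefore move all the maxima to the front, which gives $f_{L+1}=\max_p\inf_r\Phi_\theta=f(\theta)$.

\step{5} \emph{Optimal pairs.}
Let all $t_\ell<1$. Then $\Phi_\theta$ is $C^1$, convex in $p$ and convex in $r$. Given $p$, solve $\nabla_p\Phi_\theta(p,r)=0$ for $r_L,\dots,r_1$ in turn. The result $r=r_\theta(p)$ is nonnegative and continuous in $\theta$. Then solve $\nabla_r\Phi_\theta(p',r)=0$ for $p'_1,\dots,p'_L\in[0,1]$ in turn. These are the backward and forward sweeps of Algorithm~1 in \cite{zzy}. By convexity,
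\begin{equation}\label{eq:sweep}
\phi_\theta(p)\le\Phi_\theta(p,r)\le\Phi_\theta(p',r)=\phi_\theta(p')\le f(\theta).
\end{equation}
If $p$ maximizes $\phi_\theta$, equality holds throughout. Now $\Phi_\theta(\cdot,r)$ is a sum of convex $C^1$ functions of one variable, each stationary at $p_\ell$. Each is therefore constant between $p_\ell$ and $p'_\ell$, and so is stationary at $p'_\ell$. Thus $(p',r)$ is an optimal pair.

Finally, let $(p,r)$ be any optimal pair at $\theta$, and put $r'=r_{\theta'}(p)$. Then $r'\to r$ as $\theta'\to\theta$. By \eqref{eq:sweep}, $f(\theta')\ge\Phi_{\theta'}(p,r')$, while $f(\theta)=\phi_\theta(p)\le\Phi_\theta(p,r')$. Hence
\[
f(\theta')-f(\theta)\ge\nabla_\theta\Phi_\theta(p,r)\cdot(\theta'-\theta)+o(|\theta'-\theta|).
\]
So any two-sided partial derivative of $f$ equals that of $\Phi_\theta$ at $(p,r)$. Substituting the stationarity equations gives \eqref{eq:env}. This proves Lemma~\ref{lem:free}, and with it Theorem~\ref{thm}. \hfill$\blacksquare$

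\section{Conclusions}

We proved the decoupling principle of \cite{zzy} for the real-valued ML-GLM of any depth. The free energy gives a lower bound on the MSE. An explicit statistic, asymptotically an AWGN observation of one input entry, comes arbitrarily close to that bound. The exact MMSE estimate must therefore agree asymptotically with the scalar estimate based on that statistic. The argument also extends the free energy formula of \cite{chenxia} to unbounded priors and to unbounded or discontinuous activations.

The proof gives no rate of convergence. It does not treat ties between dominant solutions with different noise variances, where the free energy rule does not specify $\eta$. Nor does it treat a last layer of infinite mutual information, or the complex-valued extension sketched in \cite{zzy}.

\end{document}
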